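# The closure of positive Maxwell problems under arbitrary perfectly conducting perforations in three dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine all weak limits of solutions of the positive Maxwell equation $\operatorname{curl}\operatorname{curl}u+\gamma u=f$ in a bounded Lipschitz domain of $\mathbb R^3$ with arbitrary perfectly conducting holes. Prescribed responses, to any collection of sources and of parameters $\gamma>0$, are a limit along one sequence of holes if and only if they satisfy an explicit matrix version of Agmon's weighted energy inequality. The holes can be taken to be disjoint cubes whose total volume tends to zero. This is the $H(\operatorname{curl})$ counterpart of the Dal Maso–Mosco theorem for the Laplacian, but here the limits can be nonlocal. As $\gamma\to0$, every self-adjoint operator between zero and the identity on the range of the curl is a weak limit of magnetic responses. We deduce that, for small $\gamma$ and fine meshes, holes can force arbitrarily many vectors into the spectral coarse space of a two-level Schwarz method with fixed subdomains.

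## 1. Motivation

This paper concerns the positive Maxwell problem in a perforated domain,

$$
\operatorname{curl}\operatorname{curl}u+\gamma u=f\quad\text{in }\Omega\setminus K,\qquad u\times n=0\quad\text{on }\partial(\Omega\setminus K). \tag{1.1}
$$

The bounded Lipschitz domain $\Omega\subset\mathbb R^3$ is fixed, the parameter $\gamma>0$ may be small, and $K$ is an arbitrary set of perfectly conducting holes.

Bootland, Dolean, Nataf and Tournier [3] observed numerically that holes alone can spoil the auxiliary space preconditioner of Hiptmair and Xu [11]. They constructed a Schwarz method whose condition number bound is independent of the holes. Its coarse space combines localised gradients, called the split near-kernel, with local eigenvectors of GenEO type. Their theory does not estimate the number of eigenvectors. Ma and Zhang [14] later obtained a purely spectral coarse space, with exponentially decaying local errors on a given domain. A method that is to work for every $K$ must cope with everything that the problems (1.1) can approximate. We therefore ask what the closure of this family is.

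For the Laplacian the answer is classical. Dirichlet holes produce a "strange term" [7], and Dal Maso and Mosco [8] showed that the possible terms are exactly the nonnegative measures that vanish on sets of zero capacity. Camar-Eddine and Seppecher determined the closures of high-contrast diffusion and elasticity problems [5, 6]. Milton and Seppecher [15] proposed the same programme for Maxwell's equations and carried out part of it formally, at a fixed frequency and with extreme materials. Rigorous limits for conducting inclusions are known in periodic geometries, including wire media with nonlocal effects and thin interfaces [4, 16, 17, 18]. We know of no published description of all limits of (1.1).

One source of restrictions is easy to find. If $u_k$ and $u_l$ solve (1.1) with the same holes, then $\varphi u_l$ is a test function in the equation for $u_k$, for every Lipschitz function $\varphi$. This fact underlies partitions of unity in domain decomposition and Agmon's decay estimates [2]. Related local conservation laws give bounds in photonic design [13]. We prove that, combined with compensated compactness, it accounts for every restriction on the limits. Our contributions are as follows.

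1. **An exact description of the closure** (Theorem 4.4 and Corollary 4.5). Let $a_\gamma$ be the bilinear form of (1.1). Fields $u_1,\dots,u_p$ are simultaneous weak limits of solutions with data $(\gamma_k,f_k)$ if and only if
$$
\sum_{k,l=1}^p a_{\gamma_k}(u_k,\varphi_{kl}u_l)\le\sum_{k,l=1}^p\langle f_k,\varphi_{kl}u_l\rangle \tag{1.2}
$$
for all Lipschitz matrices $(\varphi_{kl})$ satisfying the pointwise condition (2.3).
2. **A separation theorem with an absolute constant** (Theorem 3.3). If the products of given currents and fields are small when tested against Lipschitz functions, then some set of holes nearly carries the currents and nearly excludes the fields.
3. **Consequences** (Section 5). We characterise the strong limits and the bounded strange terms. We show that the magnetic response becomes arbitrary as $\gamma\to0$, and we derive a lower bound for the coarse space of [3].

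Throughout, the background medium is homogeneous and all holes carry the boundary condition in (1.1).

The proofs borrow several known devices: logarithmic correctors for thin wires [4, 7], randomly placed obstacles [12], the flat norm [21], compensated compactness [20], and cone separation as used in Pick interpolation [1]. Passing through a discrete network is in the spirit of [6, 15].

Section 2 fixes the notation. Section 3 proves the separation theorem and Section 4 the closure theorem. Section 5 derives the consequences, and Section 6 concludes.

## 2. Notation and preliminaries

All fields are real. Let $V=H_0(\operatorname{curl},\Omega)$, with elements extended by zero, and let

$$
a_\gamma(u,v)=\langle A_\gamma u,v\rangle=\int_\Omega\operatorname{curl}u\cdot\operatorname{curl}v+\gamma\,u\cdot v,\qquad \|u\|_\gamma^2=a_\gamma(u,u).
$$

We write $\operatorname{dist}_\gamma$ for distances in this norm and in its dual norm. For $\gamma=1$ the norms of $V$ and $V'$ are written $\|\cdot\|$ and $\|\cdot\|_*$. The space $C_c^\infty(\Omega)^3$ is dense in both, and $\|j\|_*\le\|j\|_{L^2}$. We fix a smooth radial probability density $\eta$, compactly supported in the unit ball, and put $\eta_r=r^{-3}\eta(\cdot/r)$.

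For a relatively closed set $K\subset\Omega$, let $V_K$ be the closure of $C_c^\infty(\Omega\setminus K)^3$ in $V$, and let $V_K^\perp\subset V'$ be its annihilator. The solution $S_K(\gamma)f\in V_K$ of (1.1) is defined by

$$
a_\gamma(S_K(\gamma)f,v)=\langle f,v\rangle\quad\text{for all }v\in V_K .
$$

It satisfies $\|S_K(\gamma)f\|\le\|f\|_*/\min(1,\gamma)$. A *perforation* is a finite union of pairwise disjoint closed cubes in $\Omega$.

If $P$ is the $a_\gamma$-orthogonal projection on $V_K$, then $S_K(\gamma)f-u=PA_\gamma^{-1}(f-A_\gamma u)-(I-P)u$. Hence, for every $u\in V$,

$$
\|S_K(\gamma)f-u\|_\gamma^2=\operatorname{dist}_\gamma(u,V_K)^2+\operatorname{dist}_\gamma(f-A_\gamma u,V_K^\perp)^2. \tag{2.1}
$$

Thus $u$ is nearly a solution when $K$ nearly excludes $u$ and nearly carries the current $f-A_\gamma u$.

We give $W^{1,\infty}(\Omega)$ the norm $\|\varphi\|_{1,\infty}=\max(\|\varphi\|_\infty,\|\nabla\varphi\|_\infty)$. Multiplication by $\varphi$ preserves each $V_K$, and $\|\varphi u\|\le2\|\varphi\|_{1,\infty}\|u\|$. Let $X$ be the space of functionals

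$$
\varphi\mapsto\int_\Omega r\varphi+F\cdot\nabla\varphi,\qquad (r,F)\in L^1(\Omega)^4,
$$

with the flat norm $\|s\|_X=\sup\{\langle s,\varphi\rangle:\|\varphi\|_{1,\infty}\le1\}$. The pairs $(\varphi,\nabla\varphi)$ form a weak-$*$ closed subspace of $L^\infty(\Omega)^4$. Therefore $X$, as a quotient of $L^1(\Omega)^4$, is a Banach space with dual $W^{1,\infty}(\Omega)$. It contains the finite measures with compact support in $\Omega$, since their mollifications converge in this norm.

For $j\in V'$ and $u\in V$ we define $\langle j\cdot u,\varphi\rangle=\langle j,\varphi u\rangle$. Writing $j=A_1g$ with $g\in V$ shows that

$$
j\cdot u\in X,\qquad \|j\cdot u\|_X\le2\|j\|_*\|u\|. \tag{2.2}
$$

A *path* is a polygonal path in $\Omega$, which may cross or retrace itself. The length of a path $\sigma$ is $|\sigma|$.

**Lemma 2.1 (Discrete flows).** *Let $m=\sum_x m_x\delta_x$ be supported in a finite set $\mathcal N\subset\Omega$, and let $\delta>0$. There are numbers $r_x$, and finitely many paths $\sigma$ joining points of $\mathcal N$ with numbers $F_\sigma$, such that*

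$$
m_x=r_x+\sum_{\sigma\text{ starts at }x}F_\sigma-\sum_{\sigma\text{ ends at }x}F_\sigma,\qquad \sum_x|r_x|+\sum_\sigma|F_\sigma||\sigma|\le\|m\|_X+\delta .
$$

*Proof.* Let $d(x,x')$ be the infimum of the lengths of paths from $x$ to $x'$. By linear programming duality, the infimum of $\sum|r_x|+\sum|F_\sigma||\sigma|$ equals the maximum of $\sum m_x\varphi_x$ subject to $|\varphi_x|\le1$ and $|\varphi_x-\varphi_{x'}|\le d(x,x')$. Truncating $\min_{x}(\varphi_x+d(x,\cdot))$ at $\pm1$ extends such data to a function with $\|\varphi\|_{1,\infty}\le1$. ∎

**Definition 2.2 (Admissible weights).** Given $\gamma_1,\dots,\gamma_p>0$, a matrix $\Phi=(\varphi_{kl})\in W^{1,\infty}(\Omega)^{p\times p}$ is *admissible* if, almost everywhere in $\Omega$,

$$
\sum_{k,l}\Big[\varphi_{kl}\,(\gamma_k\alpha_k\alpha_l+b_k\cdot b_l)+\alpha_l\,b_k\cdot\nabla\varphi_{kl}\Big]\ge0 \tag{2.3}
$$

for all $\alpha_1,\dots,\alpha_p\in\mathbb R$ and all $b_1,\dots,b_p\in\mathbb R^3$ lying in a common plane through the origin. The matrix $\Phi$ need not be symmetric.

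For $p=1$ this is Agmon's condition $|\nabla\varphi|\le2\sqrt\gamma\,\varphi$.

**Lemma 2.3 (Smooth weights).** *Every admissible $\Phi$ is a weak-$*$ limit in $W^{1,\infty}(\Omega)^{p\times p}$ of admissible matrices that are smooth on $\overline\Omega$.*

*Proof.* Since $\Omega$ is Lipschitz, there are a smooth vector field $n$ and $c>0$ such that, for small $\delta$, the map $T_\delta x=x-\delta n(x)$ sends $\overline\Omega$ to points at distance at least $2c\delta$ from $\mathbb R^3\setminus\Omega$; see [9, Section 2]. Put

$$
\Phi_\delta=(\eta_{c\delta}*\Phi)\circ T_\delta+C\delta I .
$$

Mollification preserves (2.3), which is linear in $(\Phi,\nabla\Phi)$. The chain rule introduces an error $O(\delta)$ in the gradient. The last term adds $C\delta\sum_k(\gamma_k\alpha_k^2+|b_k|^2)$ to (2.3), which absorbs this error when $C$ is large. Finally, $\Phi_\delta\to\Phi$ uniformly with bounded gradients. ∎

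We use the following case of the quadratic theorem of compensated compactness.

**Lemma 2.4 (Tartar [20]).** *Let $w_k^n\rightharpoonup0$ in $H(\operatorname{curl},\mathbb R^3)$ for $1\le k\le p$. Let $Q(w,B)$ be a quadratic form with constant coefficients that is nonnegative whenever there is $\xi\neq0$ with $\xi\times w_k=0$ and $\xi\cdot B_k=0$ for all $k$. Then $\liminf_n\int\chi^2Q(w^n,\operatorname{curl}w^n)\ge0$ for every $\chi\in C_c^\infty(\mathbb R^3)$.*

## 3. Separating fields from currents

If $u\in V_K$ and $j\in V_K^\perp$, then $j\cdot u=0$. In this section we prove a quantitative converse for finite families $u=(u_1,\dots,u_p)$ and $j=(j_1,\dots,j_p)$.

**Definition 3.1 (Separated families).** Fix a volume bound $\vartheta>0$. Two families $\tilde u,\tilde j$ of $p$ fields in $C_c^\infty(\Omega)^3$ are *separated* if $\bigcup_k\operatorname{supp}\tilde j_k$ has volume less than $\vartheta$ and is disjoint from $\bigcup_l\operatorname{supp}\tilde u_l$. We write $D(u,j)$ for the distance from $(u,j)$ to the set of separated pairs in the Hilbert space $V^p\times(V')^p$.

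### 3.1. Thin wires

Let $u_1,\dots,u_p\in C_c^\infty(\Omega)^3$, and let $c:[0,L]\to\Omega$ be a path parametrised by arc length. Its *current* is the vector measure $[c]:w\mapsto\int_0^Lw(c)\cdot c'$. Its *voltage* and *cost* are

$$
v_c(s)=\Big(\int_0^su_l(c)\cdot c'\Big)_{l=1}^p\in\mathbb R^p,\qquad \operatorname{cost}_u(c)=|v_c(L)|+\int_0^L|v_c|\,ds .
$$

A *bundle* consists of an intensity $\iota\in\mathbb R$ and paths $c_y$ indexed by $y$ in a closed cube. The paths have the same number of vertices, and these depend continuously on $y$. The current of the bundle is $\iota$ times the mean of $[c_y]$, and its cost is $|\iota|$ times the mean of $\operatorname{cost}_u(c_y)$. A single path with an intensity is a constant bundle.

**Lemma 3.2 (Thin wires).** *Let $u_l\in C_c^\infty(\Omega)^3$, and suppose that each $j_k\in L^2(\Omega)^3$ is the sum of the currents of finitely many bundles. Then $D(u,j)^2$ is at most six times the total cost of these bundles.*

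*Proof.* **Step 1: reduction to embedded arcs.** As $\kappa\to0$, we have $\eta_\kappa*j_k\to j_k$ in $L^2$. For fixed $\kappa$, both $\eta_\kappa*[c]\in L^2$ and $\operatorname{cost}_u(c)$ depend continuously on the vertices of $c$. We may therefore replace the bundles by Riemann sums and move the vertices into general position. Each path then becomes an embedded arc, with a bi-Lipschitz parametrisation. The lengths and the sum of the absolute intensities stay bounded independently of $\kappa$.

It is thus enough to consider finitely many embedded arcs $c_a$, at distance greater than $\kappa$ from $\partial\Omega$, with intensities $\iota_a\ne0$ and labels $k(a)$, and to prove

$$
D(u,j)^2\le6\sum_a|\iota_a|\big(\operatorname{cost}_u(c_a)+\kappa ML_a(2+L_a)\big)\quad\text{for}\quad j_k=\sum_{k(a)=k}\iota_a\,\eta_\kappa*[c_a]. \tag{3.1}
$$

Here $M>0$ is a Lipschitz constant of $u$. We omit the index $a$ when discussing one arc. Put $\bar v=|v_c|+\kappa ML$, so that $|v_{c+y}|\le\bar v$ for $|y|\le\kappa$.

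For each arc choose a current profile $I\in C_c^\infty(0,L)$ and a Lipschitz function $\zeta$ on $\mathbb R^3$, bounded above and below by positive constants. Write $\zeta(s)=\zeta(c(s))$. Define $j^I$ as $j$ in (3.1), with $I_a[c_a]$ in place of $[c_a]$. Steps 2–4 will show that

$$
D(u,j^I)^2\le\sum_a\int_0^{L_a}\Big(\frac2\pi\,\iota_a^2\,\zeta_a\,(I_a^2+I_a'^2)+4\pi\,\frac{\bar v_a^2}{\zeta_a}\Big)ds. \tag{3.2}
$$

To deduce (3.1), take $\zeta(s)=\sqrt2\,\pi\,\bar v\,|\iota|^{-1}(I^2+I'^2+\delta^2)^{-1/2}$, which is positive and Lipschitz on the arc, and extend it to $\mathbb R^3$. As $\delta\to0$, the contribution of the arc is bounded by

$$
4\sqrt2\,|\iota|\int_0^L\bar v\,(|I|+|I'|)\,ds .
$$

Let $I$ equal $1$ outside two shrinking end intervals, and be monotone on each of them. Then $j^I\to j$ in $L^2$, and the integral tends to $\bar v(0)+\bar v(L)+\int\bar v$. Since $4\sqrt2<6$, this gives (3.1).

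**Step 2: the currents.** Let $t$ be a large integer. Constants below are independent of $t$. Give the wire the radius $r(s)=e^{-t\zeta(s)}$ and define a smooth field $J$ by

$$
\int J\cdot w=\int\eta(z)\int_0^LI(s)\,w\big(c(s)+r(s)z\big)\cdot\big(c'(s)+r'(s)z\big)\,ds\,dz .
$$

It is supported in the union of the closed balls with centres $c(s)$ and radii $r(s)$. Both $r$ and $r'$ tend to zero uniformly as $t\to\infty$. Hence $\eta_\kappa*J\to\eta_\kappa*(I[c])$ in $L^2$, and for large $t$

$$
|J(x)|\le2\int|I(s)|\,\eta_{r(s)}(x-c(s))\,ds,\qquad \operatorname{div}J(x)=\int I'(s)\,\eta_{r(s)}(x-c(s))\,ds .
$$

The squared norm of $J$ in the dual of $H(\operatorname{curl},\mathbb R^3)$ is $\int(|\hat J|^2+|\xi\cdot\hat J|^2)(1+|\xi|^2)^{-1}d\xi$, with the unitary Fourier transform. The kernel of $(1-\Delta)^{-1}$ is positive and at most $1/(4\pi|x|)$. So, for $|y|\le\kappa$,

$$
\|J(\cdot-y)\|_*^2\le\iint\frac{|J(x)||J(x')|+|\operatorname{div}J(x)||\operatorname{div}J(x')|}{4\pi|x-x'|}\,dx\,dx'\le\frac1\pi\int(I^2+I'^2)(s)\int G(s,s')\,ds'\,ds,
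$$

where

$$
G(s,s')=\iint\frac{\eta_{r(s)}(x-c(s))\,\eta_{r(s')}(x'-c(s'))}{|x-x'|}\,dx\,dx'\le\min\Big\{\frac1{|c(s)-c(s')|},\frac C{r(s)}\Big\}.
$$

We used the symmetry of $G$ and Newton's theorem for radial densities. The integral $\int G(s,s')\,ds'$ is at most $Ct$ uniformly in $s$. If $c(s)$ is not a vertex, it is at most $2t\zeta(s)+O_s(1)$. By Fatou's lemma,

$$
\limsup_{t\to\infty}\ \frac1t\sup_{|y|\le\kappa}\|J(\cdot-y)\|_*^2\le\frac2\pi\int_0^L\zeta\,(I^2+I'^2)\,ds. \tag{3.3}
$$

**Step 3: the fields.** Put $\rho=t^{-3}$ and $d(x)=\operatorname{dist}(x,c)$, and define

$$
\theta(x)=\min\Big\{1,\ \frac{2\log_+(\rho/d(x))}{t\,\zeta(x)}\Big\}.
$$

This Lipschitz function vanishes for $d\ge\rho$. For large $t$ it equals $1$ near $\operatorname{supp}J$. Indeed, $|x-c(s)|\le2r(s)$ implies $\zeta(x)\le\frac32\zeta(s)$, and hence $d(x)\le2r(s)\le\rho e^{-t\zeta(x)/2}$. The gradient of $\theta$ vanishes almost everywhere outside

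$$
\mathcal T=\{\rho e^{-t\zeta/2}<d<\rho\},
$$

and on $\mathcal T$ we have $|\nabla\theta|\le2/(t\zeta d)+C$.

Next, for each $l$,

$$
|v_{c,l}(s')-v_{c,l}(s)-u_l(c(s))\cdot(c(s')-c(s))|\le M|s-s'|^2\le C|c(s)-c(s')|^2 .
$$

Together with the Lipschitz continuity of $u$, this is the hypothesis of Whitney's $C^{1,1}$ extension theorem [19, Chapter VI, Theorem 4]. It gives $\psi\in C^{1,1}(\mathbb R^3;\mathbb R^p)$ with $\psi=v_c$ and $\nabla\psi_l=u_l$ on the arc. In particular $|u_l-\nabla\psi_l|\le Cd$. Set

$$
w_l=\theta u_l+\psi_l\nabla\theta=\nabla(\theta\psi_l)+\theta(u_l-\nabla\psi_l).
$$

Then $w_l=u_l$ near $\operatorname{supp}J$, and $\operatorname{curl}w_l=\theta\operatorname{curl}u_l+\nabla\theta\times(u_l-\nabla\psi_l)$. Both $\theta u_l$ and $\operatorname{curl}w_l$ are uniformly bounded and supported in a set of volume $O(\rho^2)$. Therefore

$$
\Big(\sum_l\|w_l\|^2\Big)^{1/2}\le\Big(\int_{\mathcal T}\frac{4|\psi|^2}{t^2\zeta^2d^2}\Big)^{1/2}+C\rho .
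$$

Points whose nearest point on the arc is a vertex contribute $O(\rho)$ to the integral. For the other points we use cylindrical coordinates about the segment containing the nearest point $c(s)$. There $|\psi|\le\bar v(s)+C\rho$ and $\zeta=\zeta(s)+O(\rho)$. The integral of $d^{-2}$ over a cross-section is at most $\pi t(\zeta(s)+C\rho)$. We obtain

$$
\sum_l\|w_l\|^2\le\frac{4\pi}t\int_0^L\frac{\bar v^2}\zeta\,ds+o(1/t). \tag{3.4}
$$

The same construction applies to $c+y$, with $J$, $\zeta$ and $\theta$ translated by $y$. The Whitney constants, and hence (3.4), are uniform for $|y|\le\kappa$.

**Step 4: placing the wires.** For each arc $a$ and $1\le i\le t$, take independent random vectors $y_{a,i}$ with density $\eta_\kappa$, and put

$$
\tilde j_k=\sum_{k(a)=k}\frac{\iota_a}t\sum_{i=1}^tJ_a(\cdot-y_{a,i}).
$$

The mean of $\tilde j_k$ is $\sum_{k(a)=k}\iota_a\,\eta_\kappa*J_a$, which tends to $j_k^I$. Variances of independent vectors in the Hilbert space $V'$ add. By (3.3), the expectation of $\sum_k\|\tilde j_k-j_k^I\|_*^2$ is therefore at most the sum of the first terms in (3.2), plus $o(1)$.

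The closed $\rho$-neighbourhoods of two translated arcs meet only if $y_{a,i}-y_{a',i'}$ lies within $2\rho$ of the difference set $c_{a'}-c_a$. This set is a finite union of parallelograms, so the event has probability $O(\rho)$. There are $O(t^2)$ pairs. Hence all the neighbourhoods are disjoint with probability $1-O(1/t)$, and we can select an outcome in this event for which the bound on the currents still holds up to $o(1)$.

Let $\tilde u_l$ be $u_l$ minus the correctors $w_l$ of all the translated arcs. It vanishes near every $\operatorname{supp}\tilde j_k$, and these supports have total volume $O(t\rho^2)$. The correctors have disjoint supports. By (3.4), $\sum_l\|u_l-\tilde u_l\|^2$ is at most the sum of the second terms in (3.2), plus $o(1)$. Mollifying $\tilde u$ and letting $t\to\infty$ proves (3.2). ∎

### 3.2. Connecting the wires

We now represent a general current by bundles of small cost. Short antennas reproduce the current, and two-wire lines transport the power $j_k\cdot u_l$ that they collect. Antennas and lines are coupled through small loops, which act as ideal transformers.

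**Theorem 3.3 (Separation).** *Let $u_1,\dots,u_p\in V$, $j_1,\dots,j_p\in V'$ and $\gamma,\delta>0$. There is a perforation $K$ with $|K|<\delta$ such that*

$$
\sum_l\operatorname{dist}_\gamma(u_l,V_K)^2+\sum_k\operatorname{dist}_\gamma(j_k,V_K^\perp)^2\le\delta+6\sum_{k,l}\ \sup_{|\varphi|\le1,\ |\nabla\varphi|\le\sqrt\gamma}\langle j_k,\varphi u_l\rangle .
$$

*Proof.* Dilating $\Omega$ by $\sqrt\gamma$ reduces the statement to $\gamma=1$. It then suffices to prove, for every $\vartheta>0$, that

$$
D(u,j)^2\le6\Delta,\qquad \Delta:=\sum_{k,l}\|j_k\cdot u_l\|_X. \tag{3.5}
$$

Indeed, let $\tilde u,\tilde j$ be separated. The cubes of a fine grid that meet $\bigcup\operatorname{supp}\tilde j_k$ lie in $\Omega$, avoid $\bigcup\operatorname{supp}\tilde u_l$, and have total volume less than $\vartheta$. Shrinking each of them slightly gives a perforation $K$ with $\tilde u_l\in V_K$ and $1_K\tilde j_k\in V_K^\perp$, and $1_K\tilde j_k$ is as close to $\tilde j_k$ in $L^2$ as we wish.

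Both sides of (3.5) are continuous, so we may assume $u_l,j_k\in C_c^\infty(\Omega)^3$. The constants in the estimates in powers of $h$ below depend only on $u$ and $j$.

**Step 1: antennas and lines.** Take a grid of small side $h$. The centres $x_Q$ of those cubes $Q$ that meet $\bigcup\operatorname{supp}j_k$ are called *nodes*. An *antenna* is a triple $a=(k,Q,i)$ with $1\le i\le3$. It has label $k$ and is located at $x_Q$. With $e_i$ the coordinate vectors, choose a rational number $\iota_a$ and define $g_a\in\mathbb R^p$ by

$$
|\iota_a-h^2j_k(x_Q)\cdot e_i|\le h^3,\qquad g_a=\big(h\,u_l(x_Q)\cdot e_i\big)_{l=1}^p .
$$

Then $\sum_a|\iota_a|=O(1/h)$. The mean over $y\in Q$ of the current of the segment from $y$ to $y+he_i$ is the field $h^{-2}e_i\int_0^11_Q(\cdot-she_i)\,ds$. Let $j_k^h$ be the sum of these fields, with weights $\iota_a$, over the antennas labelled $k$. Then $j_k^h\to j_k$ in $L^2$.

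The measure $\sum_{a\text{ labelled }k}\iota_ag_{a,l}\,\delta_{x_Q}$ is a Riemann sum for $j_k\cdot u_l$ up to mass $O(h)$, so it is within $O(h)$ of $j_k\cdot u_l$ in $X$. Apply Lemma 2.1 for each pair $(k,l)$ and collect the results over $l$. We obtain labelled paths $\sigma$ between nodes, called *lines*, and vectors $F_\sigma,r_{k,x}\in\mathbb R^p$. For each label $k$ and node $x$ they satisfy

$$
\sum_{a\text{ at }x}\iota_ag_a=r_{k,x}+\sum_{\sigma\text{ starts at }x}F_\sigma-\sum_{\sigma\text{ ends at }x}F_\sigma, \tag{3.6}
$$

where the sums involve only objects labelled $k$. Moreover,

$$
\sum_{k,x}|r_{k,x}|+\sum_\sigma|F_\sigma||\sigma|\le\Delta+O(h). \tag{3.7}
$$

Choose $\iota>0$ such that every $\iota_a/\iota$ is an integer and $\iota\sum_\sigma|\sigma|^2\le h$.

We attach *terminals* to the antennas and lines. A terminal $\tau$ inherits the label of its owner, and has a node $x_\tau$, a value $g_\tau$ and an integer multiplicity $n_\tau$:

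| Terminal | Node $x_\tau$ | Value $g_\tau$ | Multiplicity $n_\tau$ |
|---|---|---|---|
| antenna $a$ | $x_Q$ | $-g_a$ | $\iota_a/\iota$ |
| start of line $\sigma$ | first point of $\sigma$ | $F_\sigma/\iota$ | $1$ |
| end of line $\sigma$ | last point of $\sigma$ | $-F_\sigma/\iota$ | $1$ |

By (3.6), the terminals labelled $k$ at $x$ satisfy

$$
\iota\sum_\tau n_\tau g_\tau=-r_{k,x}. \tag{3.8}
$$

**Step 2: loops.** Give the terminals distinct unit vectors $d_\tau$, none parallel to a coordinate axis or to a segment of a line. For small $\beta>0$, let $B_\tau$ be the ball with centre $x_\tau+\beta d_\tau$ and radius $\beta^2$.

Fix a closed polygon $\lambda$ in the unit ball, based at the origin, and a smooth field $z$, compactly supported in that ball, with circulation $1$ along $\lambda$. Segments have zero $H^1$-capacity in $\mathbb R^3$. So there are smooth functions $0\le\chi\le1$, equal to $1$ on $\lambda$, with arbitrarily small $H^1$-norm. Put

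$$
z_\tau(x)=\beta^{-2}(\chi z)\big((x-x_\tau-\beta d_\tau)/\beta^2\big),
$$

choosing $\chi$, in dependence on $\beta$, so that $\|z_\tau\|\le\beta$. The integral of $|z_\tau|$ along any segment is at most $2\max|z|$.

Let $\lambda_\tau$ be the loop that goes straight from $x_\tau$ to the centre of $B_\tau$, follows the rescaled copy of $\lambda$, and returns straight to $x_\tau$. It has length $O(\beta)$. For small $\beta$ it meets no ball other than $B_\tau$. Define

$$
u_l^\beta=u_l+\sum_\tau g_{\tau,l}\,z_\tau .
$$

As $\beta\to0$, we have $u^\beta\to u$ in $V^p$, while the circulation of $u^\beta$ along $\lambda_\tau$ tends to $g_\tau$. A fixed segment parallel to no $d_\tau$ misses all the balls for small $\beta$, so $u^\beta=u$ on it.

**Step 3: the circuit.** We use three kinds of bundles.

- For each antenna and $y\in Q$, go straight from $y$ to $y+he_i$ and then to $x_Q$, follow the antenna's loop, and return straight to $y+he_i$. The intensity is $\iota_a$.
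- For each line, follow its starting loop, then $\sigma$, then its end loop, and then $\sigma$ backwards. The intensity is $\iota$.
- For each label $k$ and node $x$, follow in succession all the loops $\lambda_\tau$ with this label and node, each with signed multiplicity $-n_\tau$. The intensity is $\iota$.

Segments traversed in both directions contribute no current, and the currents of the loops cancel. The total current with label $k$ is therefore exactly $j_k^h$.

We compute the costs for $u^\beta$ as $\beta\to0$, with everything from Step 1 fixed. The voltages are bounded uniformly in $\beta$ and $y$. Hence the loops contribute nothing to $\int|v|$ in the limit, and dominated convergence applies in $y$.

For an antenna and almost every $y$, none of the three straight segments is parallel to a $d_\tau$. In the limit, the voltage is $O(h)$ along a length $O(h)$. The final voltage is the integral of $u$ from $y$ to $y+he_i$ minus $g_a$, which is $O(h^2)$. The antennas therefore have total limiting cost $O(h^2)\sum|\iota_a|=O(h)$.

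For a line, the limiting voltage is $F_\sigma/\iota+v_\sigma$ on the way out and $v_\sigma$ on the way back, and the final voltage is zero. Its limiting cost is at most $|F_\sigma||\sigma|+2\iota|\sigma|^2\max|u|$.

For a path of the third kind, the final voltage tends to $r_{k,x}/\iota$ by (3.8). Its cost tends to $|r_{k,x}|$.

Lemma 3.2 and (3.7) now give

$$
D(u,j^h)^2=\lim_{\beta\to0}D(u^\beta,j^h)^2\le6\Delta+O(h).
$$

Letting $h\to0$ proves (3.5). ∎

**Remark 3.4.** If $\Omega$ is a polyhedron, the perforation may be replaced by a polyhedral set $K$ for which $\Omega\setminus K$ is homeomorphic to $\Omega$. Join the cubes to $\partial\Omega$ by disjoint polygonal arcs. These have zero capacity, so the smooth fields $\tilde u_l$ can be cut off near them at arbitrarily small cost. Then add thin regular neighbourhoods of the arcs to $K$, which only enlarges $V_K^\perp$. The same replacement is possible in all the results below.

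## 4. The closure theorem

Fix $\gamma_1,\dots,\gamma_p>0$ and $f_1,\dots,f_p\in V'$. For $u\in V^p$ define the *power matrix*

$$
\Pi(u)=\big((f_k-A_{\gamma_k}u_k)\cdot u_l\big)_{k,l}\in X^{p\times p}.
$$

Inequality (1.2) reads $\langle\Pi(u),\Phi\rangle\ge0$. Solutions of (1.1) with common holes have $\Pi=0$. By Theorem 3.3 and (2.1), fields with small $\Pi$ are close to such solutions. It remains to determine how $\Pi$ can change under weak convergence.

### 4.1. Necessity of the inequalities

**Lemma 4.1.** *Let $K_n\subset\Omega$ be relatively closed, and suppose that $S_{K_n}(\gamma_k)f_k\rightharpoonup u_k$ in $V$ for each $k$. Then $\langle\Pi(u),\Phi\rangle\ge0$ for every admissible $\Phi$.*

*Proof.* Since $\Pi(u)\in X^{p\times p}$, Lemma 2.3 allows us to take $\Phi$ smooth on $\overline\Omega$. Write $S_{K_n}(\gamma_k)f_k=u_k+w_k^n$. Test the $k$th equation with $\varphi_{kl}(u_l+w_l^n)$ and sum over $k$ and $l$. The terms linear in $w^n$ tend to zero, so

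$$
\langle\Pi(u),\Phi\rangle=\lim_n\sum_{k,l}a_{\gamma_k}(w_k^n,\varphi_{kl}w_l^n)=\lim_n\int_\Omega Q_x(w^n,\operatorname{curl}w^n)\,dx,
$$

where

$$
Q_x(w,B)=\sum_{k,l}\Big[\varphi_{kl}(x)(\gamma_kw_k\cdot w_l+B_k\cdot B_l)+B_k\cdot(\nabla\varphi_{kl}(x)\times w_l)\Big].
$$

Suppose that $|\xi|=1$, $w_k=\alpha_k\xi$ and $B_k\perp\xi$. The vectors $b_k=\xi\times B_k$ lie in the plane $\xi^\perp$, and $Q_x(w,B)$ is exactly the left side of (2.3). Thus Lemma 2.4 applies to $Q_x$ for each fixed $x\in\overline\Omega$.

Take a smooth partition $\sum_i\chi_i^2=1$ on $\overline\Omega$ with small supports, and freeze $x$ on each support. The resulting error is arbitrarily small, uniformly in $n$, because $w^n$ is bounded in $V^p$ and $Q_x$ is uniformly continuous in $x$. The limit is therefore nonnegative. ∎

### 4.2. Fields concentrated on sheets

Let $\Sigma$ be a plane. Let $\alpha_k$ be smooth functions and $b_k$ smooth tangent fields on $\Sigma$, all compactly supported in $\Sigma\cap\Omega$. The associated *sheet* is the matrix $\Lambda\in X^{p\times p}$ of surface measures on $\Sigma$ with densities

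$$
M_{kl}=\gamma_k\alpha_k\alpha_l+b_k\cdot b_l-\operatorname{div}_\Sigma(\alpha_lb_k).
$$

**Lemma 4.2 (The cone of sheets).** *If $\Pi\in X^{p\times p}$ satisfies $\langle\Pi,\Phi\rangle\ge0$ for all admissible $\Phi$, then $\Pi$ is a norm limit of finite sums of sheets.*

*Proof.* Finite sums of sheets form a convex cone. If $\Pi$ is outside its closure, the Hahn–Banach theorem gives $\Phi\in W^{1,\infty}(\Omega)^{p\times p}$ with $\langle\Pi,\Phi\rangle<0$ and $\langle\Lambda,\Phi\rangle\ge0$ for all sheets $\Lambda$.

Fix a unit vector $\xi$, constants $\alpha_k\in\mathbb R$ and $b_k\perp\xi$, and $\chi\in C_c^\infty(\Omega)$. Use the sheet with data $(\chi\alpha_k,\chi b_k)$ on each plane $x\cdot\xi=z$. Integrating by parts in the plane, and then integrating over $z$, shows that $\chi^2$ times the left side of (2.3) has nonnegative integral over $\Omega$. Since $\chi$ is arbitrary, (2.3) holds almost everywhere for these constants. Taking a countable dense set of choices of $(\xi,\alpha,b)$ shows that $\Phi$ is admissible, a contradiction. ∎

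**Lemma 4.3 (Removing a sheet).** *For every $u\in V^p$ and every sheet $\Lambda$ there are $w^\delta\rightharpoonup0$ in $V^p$ such that $\Pi(u+w^\delta)\to\Pi(u)-\Lambda$ in $X^{p\times p}$ as $\delta\to0$.*

*Proof.* Use coordinates $(x',z)$ with $\Sigma=\{z=0\}$ and unit normal $\xi=\nabla z$. Extend $\alpha_k$ and $b_k$ independently of $z$. Choose $\Theta\in C_c^\infty(-1,1)$ with $\int\Theta'^2=1$, and set

$$
\theta(z)=\delta^{1/2}\Theta(z/\delta),\qquad w_k=\nabla(\theta\alpha_k)-\theta b_k .
$$

Up to errors $O(\delta)$ in $L^2$, we have $w_k=\theta'\alpha_k\xi$ and $\operatorname{curl}w_k=-\theta'\,\xi\times b_k$. These fields are bounded in $V$ and supported in the layer $|z|<\delta$, so they tend weakly to zero.

With $j_k=f_k-A_{\gamma_k}u_k$,

$$
\Pi_{kl}(u+w)=\Pi_{kl}(u)+j_k\cdot w_l-(A_{\gamma_k}w_k)\cdot u_l-(A_{\gamma_k}w_k)\cdot w_l .
$$

The two cross terms tend to zero in $X$. Indeed, their norms are bounded by a constant times the $H(\operatorname{curl})$-norms of $A_1^{-1}j_k$ and $u_l$ on the layer. For the last term we have, uniformly for $\|\varphi\|_{1,\infty}\le1$,

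$$
\begin{aligned}
a_{\gamma_k}(w_k,\varphi w_l)&=\int\theta'^2\big[\varphi(\gamma_k\alpha_k\alpha_l+b_k\cdot b_l)+\alpha_lb_k\cdot\nabla\varphi\big]+O(\delta)\\
&=\int\theta'(z)^2\,\varphi(x',z)\,M_{kl}(x')\,dx'\,dz+O(\delta)=\int_\Sigma\varphi M_{kl}+O(\delta).
\end{aligned}
$$

The integration by parts does not differentiate $\theta'^2$, because $b_k$ is tangential. ∎

**Theorem 4.4 (Closure).** *Let $\Omega\subset\mathbb R^3$ be a bounded Lipschitz domain, and let $\gamma_k>0$, $f_k\in V'$ and $u_k\in V$ for $1\le k\le p$. The following are equivalent.*

1. *There are relatively closed sets $K_n\subset\Omega$ with $S_{K_n}(\gamma_k)f_k\rightharpoonup u_k$ in $V$ for every $k$.*
2. *Inequality (1.2) holds for every admissible $\Phi$.*
3. *Statement 1 holds with perforations $K_n$ such that $|K_n|\to0$.*

*Proof.* Clearly 3 implies 1, and 1 implies 2 by Lemma 4.1.

Assume 2, and fix $\delta>0$ and finitely many continuous linear functionals on $V^p$. By Lemma 4.2, $\Pi(u)$ is as close as we wish to a finite sum of sheets. Remove these one after another using Lemma 4.3. This gives $u'\in V^p$ on which the chosen functionals differ from their values at $u$ by less than $\delta$, and such that $\sum_{k,l}\|\Pi_{kl}(u')\|_X<\delta$.

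Apply Theorem 3.3, with $\gamma=1$, to the fields $u_l'$ and the currents $f_k-A_{\gamma_k}u_k'$. By (2.1) and the equivalence of the norms, we obtain a perforation $K$ with

$$
|K|<\delta,\qquad\|S_K(\gamma_k)f_k-u_k'\|\le C\sqrt\delta\quad(1\le k\le p),
$$

where $C$ depends only on the $\gamma_k$.

Thus every weak neighbourhood of $u$ contains solutions for perforations of arbitrarily small volume. All solutions lie in a fixed ball of $V^p$, on which the weak topology is metrisable. This proves 3. ∎

**Corollary 4.5 (Solution operators).** *Let $\Gamma\subset(0,\infty)$, and let $S(\gamma):V'\to V$ be arbitrary maps for $\gamma\in\Gamma$. There are holes $K_n$ with*

$$
S_{K_n}(\gamma)f\rightharpoonup S(\gamma)f\quad\text{for all }\gamma\in\Gamma,\ f\in V'
$$

*if and only if (1.2) holds with $u_k=S(\gamma_k)f_k$ for every finite family $(\gamma_k,f_k)\in\Gamma\times V'$ and every admissible $\Phi$. The $K_n$ can then be taken to be perforations with $|K_n|\to0$.*

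*Proof.* Necessity is Lemma 4.1. For sufficiency, Theorem 4.4 and a diagonal argument give convergence on a countable dense subset of $\Gamma\times V'$. The maps $(\gamma,f)\mapsto S_K(\gamma)f$ are locally Lipschitz, uniformly in $K$. Theorem 4.4 with $p=2$ and weak lower semicontinuity of the norm give the same bounds for $S$. The convergence therefore extends to all of $\Gamma\times V'$. ∎

## 5. Consequences

### 5.1. Limits for fixed parameters

**Corollary 5.1 (One source).** *For fixed $\gamma>0$ and $f\in V'$, the weak closure of the set of solutions of (1.1), over all $K$, is the convex set*

$$
\{u\in V:\ a_\gamma(u,\varphi u)\le\langle f,\varphi u\rangle\ \text{ for all }\varphi\in W^{1,\infty}(\Omega)\text{ with }|\nabla\varphi|\le2\sqrt\gamma\,\varphi\}.
$$

*Proof.* This is Theorem 4.4 with $p=1$. For such $\varphi$ the quadratic form $a_\gamma(u,\varphi u)$ has a nonnegative integrand, so each constraint is convex. ∎

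In particular, optimising a continuous linear functional of the field over all shapes and topologies has the same value as this explicit convex problem.

**Corollary 5.2 (Strong limits).** *Let $W\subset V$ be a closed subspace. The orthogonal projection on $W$ is a strong limit of the orthogonal projections on spaces $V_{K_n}$ if and only if $\varphi W\subset W$ for all $\varphi\in W^{1,\infty}(\Omega)$.*

*Proof.* Suppose the projections converge. Any $u\in W$ is a limit of $u_n\in V_{K_n}$. Then $\varphi u_n\in V_{K_n}$ tends to $\varphi u$, so $\varphi u\in W$.

Conversely, let $W$ be invariant and let $Sf$ be the Galerkin solution in $W$ for $\gamma=1$. It satisfies (1.2) with equality. Corollary 4.5 gives weak convergence of the projections. Since the limit is an orthogonal projection, the convergence is strong. ∎

**Corollary 5.3 (Strange terms).** *For $\gamma\in\Gamma$, let $q_\gamma$ be a bounded, symmetric, nonnegative bilinear form on $V$. The solution operators of $a_\gamma+q_\gamma$ are a limit in the sense of Corollary 4.5 if and only if*

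$$
\sum_{k,l}q_{\gamma_k}(u_k,\varphi_{kl}u_l)\ge0
$$

*for all finite families $\gamma_k\in\Gamma$, $u_k\in V$ and all admissible $\Phi$.*

*Proof.* Every $u_k\in V$ is the solution for $f_k=A_{\gamma_k}u_k+q_{\gamma_k}(u_k,\cdot)$. Substitute this in (1.2). ∎

We give three illustrations. By Lemma 2.3, it is enough to check smooth weights.

**Heterogeneous media.** Taking $b_k=0$ in (2.3) shows that $\gamma\int\varepsilon\,u\cdot v$ is a strange term for every bounded function $\varepsilon\ge0$. Taking $\alpha_k=2u_k\cdot e_i$ and $b_k=e_i\times\operatorname{curl}u_k$, and summing over $i$, shows the same for

$$
\int\nu\,(\operatorname{curl}u\cdot\operatorname{curl}v+2\gamma\,u\cdot v),\qquad 0\le\nu\in L^\infty(\Omega).
$$

The ratio $2$ is also that of the classical Maxwell Garnett formulas for perfectly conducting spheres. Any positive Maxwell problem with scalar coefficients bounded above and below is, after multiplication by a constant, the sum of these two terms and $a_\gamma$ for a small enough $\gamma$. It is therefore a limit of homogeneous problems with holes.

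**Nonlocal media.** Let $\Omega$ be convex, fix $\gamma$, and let $H\in L^\infty(\Omega\times\Omega)$ be symmetric, with no sign condition. Then

$$
q(u,v)=\iint\Big[H(x,y)\,u(y)+|H(x,y)|\cosh\big(\sqrt\gamma|x-y|\big)\,u(x)\Big]\cdot v(x)\,dx\,dy
$$

is a strange term. To see this, work with one Cartesian component. On the segment from $x$ to $y$, of length $\ell$, let $\alpha_k$ solve $\alpha''=\gamma\alpha$ with end values $u_k(x)$ and $-\operatorname{sign}H(x,y)\,u_k(y)$. Take $b_k=\alpha_k'\,(y-x)/\ell$. The integral of (2.3) along the segment is $\sum_{k,l}[\alpha_k'\varphi_{kl}\alpha_l]_0^\ell$. Multiplying it by $|H|\sinh(\sqrt\gamma\ell)/(2\sqrt\gamma)$, integrating in $x$ and $y$, and summing over the components gives $\sum_{k,l}q(u_k,\varphi_{kl}u_l)\ge0$.

**An impossible term.** For $0\ne g\in L^2(\Omega)^3$, the form $\langle g,u\rangle\langle g,v\rangle$ is never a strange term. The weight $\varphi=e^{\sqrt\gamma x_1}$ is admissible, and $g$ and $\varphi g$ are linearly independent. Hence $\langle g,u\rangle\langle g,\varphi u\rangle<0$ for some $u\in V$. Symmetry and positivity alone do not suffice.

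### 5.2. Letting the parameter $\gamma$ tend to zero

Let $\mathcal B=\operatorname{curl}V$, a closed subspace of $L^2(\Omega)^3$. For $g\in L^2(\Omega)^3$ define $f_g\in V'$ by $\langle f_g,v\rangle=\int g\cdot\operatorname{curl}v$. The *magnetic response* of the holes is

$$
R_K(\gamma):\mathcal B\to\mathcal B,\qquad g\mapsto\operatorname{curl}S_K(\gamma)f_g .
$$

It is self-adjoint and satisfies $0\le R_K(\gamma)\le I$.

**Lemma 5.4.** *Let $\mathcal W\subset\mathcal B$ be finite dimensional. Let $R$ be the orthogonal projection of $L^2(\Omega)^3$ on $\mathcal W$, and let $U:\mathcal W\to V$ be a linear right inverse of the curl. Given $g_1,\dots,g_p\in L^2(\Omega)^3$, there is $C$ such that, for every $\gamma\in(0,1]$, there are perforations $K$ of arbitrarily small volume with*

$$
\|S_K(\gamma)f_{g_k}-URg_k\|_\gamma\le C\gamma^{1/4}\qquad(1\le k\le p).
$$

*Proof.* Put $u_k=URg_k$ and $j_k=f_{g_k-Rg_k}$, so that $\langle j_k,u_l\rangle=0$. If $|\nabla\varphi|\le\sqrt\gamma$, then $\varphi$ is within $C\sqrt\gamma$ of a constant in $W^{1,\infty}(\Omega)$, because $\Omega$ is connected and Lipschitz. By (2.2), $|\langle j_k,\varphi u_l\rangle|\le C\sqrt\gamma$.

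Theorem 3.3 gives $K$ for which $\operatorname{dist}_\gamma(u_k,V_K)$ and $\operatorname{dist}_\gamma(j_k,V_K^\perp)$ are $O(\gamma^{1/4})$. Moreover, $f_{g_k}-A_\gamma u_k=j_k-\gamma u_k$, and the dual $\gamma$-norm of $\gamma u_k$ is at most $\sqrt\gamma\|u_k\|_{L^2}$. The claim follows from (2.1). ∎

**Theorem 5.5 (Arbitrary magnetic response).** *Let $\gamma_n\to0$ be positive, and let $R$ be any self-adjoint operator on $\mathcal B$ with $0\le R\le I$. There are perforations $K_n$ with $|K_n|\to0$ such that $R_{K_n}(\gamma_n)\to R$ in the weak operator topology.*

*Proof.* Let $R_0$ be the compression of $R$ to a finite dimensional subspace. Since $\mathcal B$ is infinite dimensional, this subspace has an orthogonal copy in $\mathcal B$. On their sum, the dilation of Halmos [10],

$$
\begin{pmatrix}R_0&(R_0-R_0^2)^{1/2}\\(R_0-R_0^2)^{1/2}&I-R_0\end{pmatrix},
$$

is an orthogonal projection of finite rank with compression $R_0$. By Lemma 5.4, any finitely many matrix elements of $R$ are therefore matched by some $R_K(\gamma)$ up to $O(\gamma^{1/4})$, for every small $\gamma$. A diagonal argument over an orthonormal basis, with the uniform bound on the operators, completes the proof. ∎

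### 5.3. Coarse spaces

We return to the method of [3]. Let $\Omega$ be a polyhedron with fixed overlapping polyhedral subdomains $\Omega_1,\dots,\Omega_N$. Assume that there are balls $\omega_0,\dots,\omega_N$, with closures in $\Omega$, such that:

- $\overline\omega_i$ does not meet $\overline\Omega_i$, for $1\le i\le N$;
- $\overline\omega_0$ lies in $\Omega_1$ and meets no other $\overline\Omega_i$.

Let $V_h\subset V_K$ be lowest order Nédélec spaces on shape-regular meshes of $\Omega\setminus K$ that conform to the subdomains. Let $Z_1,\dots,Z_N$ be the local subspaces. Let $Z_0$ be the split near-kernel, spanned by the discrete gradients multiplied by the algebraic partition of unity. For small $h$, every element of $Z_i$ is curl-free in $\omega_i$, for $0\le i\le N$.

Given any enrichment $Y\subset V_h$, the preconditioned operator of [3] is

$$
T=P_0+(I-P_0)\Big(\sum_{i=1}^NP_{Z_i}\Big)(I-P_0),
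$$

where $P_0$ and $P_{Z_i}$ are the $a_\gamma$-orthogonal projections on $Z_0+Y$ and $Z_i$.

**Corollary 5.6 (Prescribed slow modes).** *Let $\mathcal W\subset\mathcal B$ have dimension $m$, and suppose that no nonzero element of $\mathcal W$ vanishes on one of the balls $\omega_i$. There is $C$, depending only on $\Omega$, $\mathcal W$ and the balls, with the following property. For every sufficiently small $\gamma$ there are perforations $K$ of arbitrarily small volume and, for all sufficiently small $h$, linear maps $E:\mathcal W\to V_h$ such that*

$$
\|\operatorname{curl}Eg-g\|_{L^2}\le C\gamma^{1/4}\|g\|_{L^2},\qquad\|P_{Z_i}Eg\|_\gamma\le C\gamma^{1/4}\|Eg\|_\gamma\quad(0\le i\le N).
$$

*If $\dim Y<m$, the condition number of $T$ is at least $C^{-1}\gamma^{-1/2}$.*

*Proof.* Let $R$ be the orthogonal projection on $\mathcal W$. Restriction to $\omega_i$ is injective on $\mathcal W$, so its adjoint is surjective. Hence there are linear maps $g\mapsto g^i$ from $\mathcal W$ to $L^2(\Omega)^3$ with $g^i=0$ outside $\omega_i$ and $Rg^i=g$. Apply Lemma 5.4 to the fields $g$ and $g-g^i$, for $g$ in a basis of $\mathcal W$.

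Let $Eg\in V_h$ be the Galerkin solution with source $f_g$. It tends to $S_K(\gamma)f_g$ as $h\to0$, which gives the first estimate. In particular $\|Eg\|_\gamma\ge\frac12\|g\|_{L^2}$ for small $\gamma$. For $v\in Z_i$, the curl of $v$ vanishes on $\omega_i$, so

$$
a_\gamma(Eg,v)=\int(g-g^i)\cdot\operatorname{curl}v=a_\gamma\big(S_K(\gamma)f_{g-g^i},v\big)\le C\gamma^{1/4}\|g\|_{L^2}\|v\|_\gamma .
$$

This proves the second estimate.

If $\dim Y<m$, some nonzero $u\in E\mathcal W$ is $a_\gamma$-orthogonal to $(I-P_{Z_0})Y$. Then $P_0u=P_{Z_0}u$, and

$$
a_\gamma(Tu,u)=\|P_0u\|_\gamma^2+\sum_{i=1}^N\|P_{Z_i}(I-P_0)u\|_\gamma^2\le(1+4N)C^2\sqrt\gamma\,\|u\|_\gamma^2 .
$$

Since $T$ is the identity on $Z_0\neq\{0\}$, its largest eigenvalue is at least $1$. Enlarging $C$ gives the claim. ∎

Such spaces $\mathcal W$ exist in every dimension. With a fixed GenEO threshold, the condition number bound of [3] is independent of $K$ and $\gamma$. For small $\gamma$, that method must therefore select at least $m$ eigenvectors on these domains. By Remark 3.4, this happens even on domains homeomorphic to $\Omega$. The number of eigenvectors thus cannot be bounded in terms of the subdomains, the threshold, the volume of the holes and the Betti numbers alone.

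## 6. Conclusions

The weak limits of the positive Maxwell problem with perfectly conducting holes are exactly the families satisfying the weighted inequalities (1.2). For fixed $\gamma$ these inequalities exclude some positive symmetric terms, but allow heterogeneous and nonlocal media. As $\gamma\to0$ they impose nothing on the magnetic response beyond $0\le R\le I$. This gives a reason for adaptive coarse spaces in the nearly singular regime, since the holes can prescribe the magnetic fields of arbitrarily many slowly converging modes.

The construction uses exponentially thin wires and gives no useful bound on the number of holes or on the mesh size needed to resolve them. A quantitative version would show how much of the closure is visible on a mesh of given size. We have also not treated holes with Neumann or mixed boundary conditions, which occur in the experiments of [3]. For those, extension by zero no longer preserves $H(\operatorname{curl})$, and we leave the description of the closure open.
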